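\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bk}{\bm{k}}
\newcommand{\J}{\bm{J}_n}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ph}{\varphi}
\newcommand{\ns}{\lfloor ns\rfloor}
\newcommand{\osc}{\operatorname{osc}}
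\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\bf A short proof of the limit theorem for nonparametric volatility change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test of Mohr and Neumeyer for a change in a conditional variance function rests on an expansion and a functional limit theorem for a sequential marked empirical process of kernel residuals. We derive both from one fourth-moment maximal inequality and the Fourier inversion formula for the kernel. No entropy bounds, exponential inequalities or derivatives of estimators are needed. The proof works under the original assumptions in every dimension and exhibits a deterministic bias term that is absent from the original statement. For univariate covariates this term is always negligible. For bivariate covariates we show by an example that it can diverge, so that the original statement needs a correction. We prove that statement in every case in which it is true.
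\end{abstract}

\section{Introduction}

This paper deals with the asymptotic theory of tests for stability of the volatility function in a nonparametric time series regression. \cite{MNb} base such a test on a process $\hat T_n(s,\z)$, which accumulates centered squared residuals up to time $\ns$ over covariates below $\z$. The construction joins the CUSUM principle to the marked empirical processes of \cite{Stute}. Their main result, Theorem 3.1, has two parts. Part (i) states that under the null hypothesis
\begin{equation}\label{orig}
\hat T_n(s,\z)=T_n(s,\z)-sT_n(1,\z)+o_P(1)\quad\text{uniformly in }(s,\z),
\end{equation}
where $T_n$ is built from the true innovations. Part (ii) gives the Gaussian limit of $T_n$. We refer throughout to the arXiv version of June 2019; the later journal version has not been compared.

The only proof we know of is the original one, which builds on the treatment of the regression function in \cite{MNa}; see also \cite{Thesis}. It first obtains uniform rates for the kernel estimators and their derivatives by the method of \cite{Hansen}, so that the estimation errors lie in a H\"older ball. The ball is then handled by truncation, bracketing and the exponential inequality of \cite{Liebscher}. Part (ii) comes from a separate limit theorem of \cite{Mohr}. Stronger results on sequential empirical processes under mixing have since been obtained by \cite{SS} and \cite{DKMW}, and the latter yields part (ii) under weaker moment conditions. These results have substantial chaining proofs of their own and do not address the estimation of the residuals.

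In the proof given here, Fourier inversion writes the random part of a kernel average as a mixture of the functions $\x\mapsto\exp(\mathrm{i}\w^T\x)$. Multiplying a mark by one of these functions does not change its moments. Hence a maximal inequality for a \emph{single deterministic mark} already controls the estimated marks. The same inequality gives the tightness in part (ii). We prove it in full. The probabilistic results we quote are Davydov's covariance inequality, the martingale central limit theorem and the standard criterion for weak convergence in $\ell^\infty$.

The calculation produces an additional deterministic term $-s\beta_n(\z)$ in (\ref{orig}). For one-dimensional covariates the original assumptions make it negligible, and we recover the original theorem as stated. In higher dimensions they fall short by a power of $\log n$, and (\ref{orig}) can be false. We therefore prove the expansion with $\beta_n$ included, without adding any assumption.

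The individual devices have a long history. Fourier inversion was used for uniform consistency of kernel estimators by \cite{Parzen}, \cite{Bierens} and \cite{Andrews}, and for dependent V-statistics by \cite{SHW}. The fourth-moment bound and its proof are classical; see \citet[Section 1.4]{Doukhan} and \cite{AP}. Splitting intervals dyadically is the Rademacher--Menshov argument. For its use under mixing, and for related second-moment bounds over smooth classes, see \citet[Chapters 7 and 8]{Rio}. We linearize in the kernel averages as in \cite{Newey}, and we remove the smoothing by equicontinuity, as is usual for smoothed empirical processes \citep{vdV}. Our contribution is the reduction of the whole theorem to one maximal inequality, together with the analysis of $\beta_n$.

Section 2 recalls the model, and section 3 states the results. Section 4 contains the counterexample and section 5 some closing comments. The assumptions are collected in appendix A, and the theorem is proved in appendix B.

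\section{The model and test statistic}

Let $(Y_t,\X_t)$, $t\in\Z$, be a strictly stationary sequence in $\R\times\R^d$, and let $f$ be the density of $\X_t$. We work under the null hypothesis of a time-invariant volatility function, so that
\begin{equation}\label{model}
Y_t=m(\X_t)+U_t,\qquad U_t=\si(\X_t)\ep_t .
\end{equation}
Here $E[U_t|\cF^t]=0$ for $\cF^t=\sigma(U_{j-1},\X_j:j\le t)$. The $\ep_t$ are i.i.d.\ with mean zero, variance one and finite fourth moment, and $\ep_t$ is independent of $\X_j$ whenever $j\le t$. Put $\xi_t=U_t^2-\si^2(\X_t)$.

For a kernel $K$ and a bandwidth $h=h_n$ write $K_h=h^{-d}K(\cdot/h)$ and
\[
\hat g_k(\x)=\frac1n\sum_{t=1}^nK_h(\x-\X_t)Y_t^k,\qquad k=0,1,2.
\]
In this notation the estimators of \cite{MNb} are $\hat m_n=\hat g_1/\hat g_0$ and $\hat\si_n^2=\hat g_2/\hat g_0-\hat m_n^2$. Let $\om_n$ be the indicator of the growing cube $\J=[-c_n,c_n]^d$. The process of interest is
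\[
\hat T_n(s,\z)=\frac1{\sqrt n}\sum_{t=1}^{\ns}\Big((Y_t-\hat m_n(\X_t))^2-\hat\si_n^2(\X_t)\Big)\om_n(\X_t)I\{\X_t\le\z\}
\]
for $s\in[0,1]$ and $\z\in\R^d$, where vectors are compared componentwise. The Kolmogorov--Smirnov statistic is $\|\hat T_n\|_\infty$, with $\|\cdot\|_\infty$ denoting the supremum over all arguments.

\section{Asymptotic results}

The expansion of $\hat T_n$ involves the process
\[
T_n(s,\z)=\frac1{\sqrt n}\sum_{t=1}^{\ns}\xi_tI\{\X_t\le\z\}
\]
and the integrated smoothing bias
\begin{equation}\label{beta}
\beta_n(\z)=\sqrt n\int_{\J\cap(-\bm\infty,\z]}\int K(\bu)H(\x,\x-h\bu)f(\x-h\bu)\,d\bu\,d\x,
\end{equation}
where $H(\x,\y)=(m(\y)-m(\x))^2+\si^2(\y)-\si^2(\x)$. The kernel order $r$ and the derivative bounds $p_n,q_n$ are defined in appendix A.

\begin{Theorem}\label{main}
Let model (\ref{model}) and the assumptions in appendix A hold.

{\bf (i)} Uniformly in $s\in[0,1]$ and $\z\in\R^d$,
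\[
\hat T_n(s,\z)=T_n(s,\z)-sT_n(1,\z)-s\beta_n(\z)+o_P(1).
\]

{\bf (ii)} In $\ell^\infty([0,1]\times\R^d)$, $T_n$ has as weak limit a centered Gaussian process $G$ with $\Cov(G(s_1,\z_1),G(s_2,\z_2))=(s_1\wedge s_2)\Sigma(\z_1\wedge\z_2)$, where
\[
\Sigma(\z)=E[(\ep_1^2-1)^2]\int_{(-\bm\infty,\z]}\si^4(\x)f(\x)\,d\x .
\]

{\bf (iii)} We have $\|\beta_n\|_\infty=O(\sqrt n\,h^rp_nq_n^2\,c_n^{d-1})$. Moreover, $\|\beta_n\|_\infty\to0$ if $d=1$, or if $r$ is odd, or if the partial derivatives of $f$ up to order $r$ are integrable.
\end{Theorem}

The proof is in appendix B. Assumption \textbf{(B2)} contains the condition $\sqrt n\,h^rp_nq_n^2\to0$. Thus the bound in (iii) exceeds a null sequence only by the factor $c_n^{d-1}=O((\log n)^{1-1/d})$.

\begin{Corollary}\label{cor}
In the setting of Theorem \ref{main} the following are equivalent:
\begin{enumerate}
\item[(a)] $\|\beta_n\|_\infty\to0$;
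\item[(b)] the expansion (\ref{orig}) holds;
\item[(c)] $\hat T_n$ converges weakly to $G_0(s,\z)=G(s,\z)-sG(1,\z)$.
\end{enumerate}
\end{Corollary}

Indeed, (a) gives (b) by part (i), and (b) gives (c) by part (ii) and continuous mapping. Finally (c) gives (a), because $G_0(1,\cdot)=0$ and $\hat T_n(1,\cdot)=-\beta_n+o_P(1)$.

\section{A counterexample}

This section shows that $\beta_n$ cannot be deleted from Theorem \ref{main}. It plays no part in the proof of the theorem.

\begin{Proposition}\label{counter}
For $d=2$ there are i.i.d.\ observations, a kernel and sequences $c_n,h_n$ that satisfy (\ref{model}) and all assumptions in appendix A, and for which $\|\beta_n\|_\infty\to\infty$. In particular (\ref{orig}) fails, and $\|\hat T_n\|_\infty\to\infty$ in probability under the null hypothesis.
\end{Proposition}

\begin{proof}
Let the $\X_t$ be i.i.d.\ with density
\[
f(\x)=c_*\,\lambda(x_2)^{-10}\chi\big(\lambda(x_2)x_1\big),\qquad \chi(u)=\frac1{1+u^2},\quad\lambda(v)=(1+v^2)^{1/20}.
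\]
A normalizing constant $c_*$ exists because $\lambda^{-11}$ is integrable. Let the $\ep_t$ be standard normal and independent of the covariates. Take $m=0$. Let $\si$ be a smooth positive function of $x_1$, constant for large $|x_1|$, with $\si^2(\x)=3+x_1$ for $|x_1|\le2$.

Take $K(\bu)=K_1(u_1)K_1(u_2)$ with $K_1=\Pi K_0$. Here $K_0$ is smooth, even, positive on $(-1,1)$ and zero elsewhere, and $\Pi$ is the even quartic polynomial for which $\int K_1=1$ and $\int u^2K_1=\int u^4K_1=0$. Then $\kappa_6=\int u^6K_1\ne0$, since otherwise $\int u^2\Pi^2K_0=0$. Finally choose $r=6$, $l=3$, $\eta=1/2$, $\gamma=1$, $Q=10$ and, for large $n$,
\[
c_n=\sqrt{\log n},\qquad h=(\sqrt n\log\log n)^{-1/6}.
\]

Assumptions \textbf{(G)}, \textbf{($\bm\xi$)}, \textbf{(M)}, \textbf{(J)}, \textbf{(F2)} and \textbf{(K)} are immediate, as are $q_n=O(1)$ and $\delta_n=O(c_n^4)$. For $i\le10$ we have $\partial_1^if=c_*\lambda^{i-10}\chi^{(i)}(\lambda x_1)$. This function and its $x_2$-derivatives are bounded, because all derivatives of $\log\lambda$ and all functions $(u\,d/du)^j\chi^{(i)}$ are bounded. Hence \textbf{(F1)} holds with $p_n=O(1)$. The third expression in \textbf{(B2)} is $O(1/\log\log n)$. All other expressions in \textbf{(B1)} and \textbf{(B2)} decay like a power of $n$, since $nh^{10}=n^{1/6+o(1)}$, $n^{3/7}h^2=n^{11/42+o(1)}$ and $1/15+4/7<1$.

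For $0\le x_1\le1$ and large $n$ we have $H(\x,\x-h\bu)=-hu_1$ on the support of $K$. By Taylor's formula the inner integral in (\ref{beta}) equals $h^6\kappa_6\partial_1^5f(\x)/120+O(h^7)$, uniformly in such $\x$. Therefore
\[
\beta_n(1,c_n)-\beta_n(0,c_n)=\frac1{\log\log n}\bigg(\frac{c_*\kappa_6}{120}\int_{-c_n}^{c_n}\lambda^{-6}\big(\chi^{(4)}(\lambda)-24\big)\,dx_2+O(hc_n)\bigg).
\]
The function $\lambda^{-6}\chi^{(4)}(\lambda)=O(\lambda^{-12})$ is integrable over $\R$, whereas $\int_{-c_n}^{c_n}\lambda^{-6}\,dx_2\sim5c_n^{2/5}$. So the difference has exact order $(\log n)^{1/5}/\log\log n$, which is unbounded. The remaining claims follow from Theorem \ref{main}(i) at $s=1$.
\end{proof}

\section{Concluding remarks}

The proof uses only part of the assumptions. A moment of $Y_1$ and of $\xi_1$ of some order above four suffices in every dimension. Assumption \textbf{(F2)} and the conditional moment bounds in \textbf{(M)} are never used. The same is true of the further assumption \textbf{($\bm\si$)} of \cite{MNb}, which appears in their proof though not in their theorem. (It is a moment condition on $\si(\X_1)$, and it holds in section 4.)

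The Fourier bound $n^{-1/2}h^{-d}$ for a kernel average is cruder than the optimal uniform rate. Nothing is lost by this here, because the original bandwidth conditions already force $nh^{3d}\to\infty$.

The correction has little effect on the use of the test. The distribution-free procedure for $d=1$ is unaffected. For $d\ge2$ it is enough to insert the factor $c_n^{d-1}$ into the third condition of \textbf{(B2)}.

\appendix

\section{Assumptions}

These are the hypotheses of Theorem 3.1 in \cite{MNb}, under their labels. We list all of them so that Proposition \ref{counter} can be checked. Multi-index notation is used.

\begin{enumerate}
\item[\textbf{(G)}] The strong mixing coefficients $\alpha(t)$ of the strictly stationary sequence $(Y_t,\X_t)$ decay geometrically.

\item[\textbf{($\bm\xi$)}] $E[\xi_t|\cF^t]=0$. There are $\gamma>0$, an even $Q>(d+1)(2+\gamma)$ and functions $\tau^2,c$ such that $E[\xi_t^2|\X_t]=\tau^2(\X_t)$ and $E[|\xi_t|^{q}|\X_t]\le c(\X_t)^Q$, where $q=Q(2+\gamma)/2$. The function $\max\{\tau^2,c^2,\dots,c^Q\}f$ is integrable.

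\item[\textbf{(M)}] The density $f$ is bounded. For some $b>2$, $E|Y_1|^{2b}$ is finite and $E[|Y_1|^{2b}|\X_0=\x]f(\x)$ is bounded. For all large $j$, $(\X_1,\X_j)$ has a density $f_{1j}$, and $E[Y_1^2Y_j^2|\X_1=\x,\X_j=\y]f_{1j}(\x,\y)$ is bounded.

\item[\textbf{(J)}] $0<c_n\to\infty$ and $c_n^d=O(\log n)$.

\item[\textbf{(F1)}] Put $\bm I_n=[-c_n-Ch,c_n+Ch]^d$, with $C$ as in \textbf{(K)}. For some $r,l\in\N$ the following numbers are finite, and $q_n>0$:
\begin{gather*}
\delta_n=\sup_{\J}\frac1f,\qquad p_n=\max_{1\le|\bk|\le l+1+r}\sup_{\bm I_n}|D^{\bk}f|,\\
q_n=\max_{0\le|\bk|\le l+1+r}\sup_{\bm I_n}\max\{|D^{\bk}m|,|D^{\bk}\si|\}.
\end{gather*}

\item[\textbf{(F2)}] The second order partial derivatives of $m$ and $\si$ are $O(q_n)$ uniformly on $[-c_n-2Ch,c_n+2Ch]^d$.

\item[\textbf{(K)}] $K$ has support $[-C,C]^d$, is even in each variable and integrates to one. We have $r\ge2$ and $\int K(\bu)\bu^{\bk}d\bu=0$ for $1\le|\bk|<r$. For $0\le|\bk|\le l+1$ the derivatives $D^{\bk}K$ exist and are bounded and Lipschitz.

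\item[\textbf{(B1)}] With $a_n=(\log n/(nh^{d+2(l+1)}))^{1/2}+h^rp_n$ and some $\eta\in(0,1)$,
\[
a_np_n^{l+1}\delta_n^{l+2}=O(1),\qquad a_np_n^{l+\eta}q_n^2\delta_n^{l+1+\eta}\to0 .
\]

\item[\textbf{(B2)}] With $d'=d/(l+\eta)$, each of the following tends to zero:
\[
\frac{(\log n)^{3+d'}q_n^3\delta_n^2}{\sqrt{n^{1-d'}h^d}},\quad
\frac{\log h}{\sqrt{nh^d}},\quad
\sqrt n\,h^rp_nq_n^2,\quad
(\log n)^3hq_n^3,\quad
\frac{(\log n)^{2+d'}q_n\delta_n}{\sqrt{n^{1-1/q-d'}}}.
\]
\end{enumerate}

\begin{Remark}\label{rem}
The sequences $\delta_n,p_n,q_n$ are eventually bounded away from zero, since $c_n\to\infty$, $f$ is bounded and not constant, and $q_1>0$. The fourth condition in \textbf{(B2)} thus gives $h\to0$. The first then forces $d'<1$, that is, $l\ge d$. With $\rho_n=(nh^{3d})^{-1/2}$, the second condition in \textbf{(B1)} and the third and fourth in \textbf{(B2)} now yield
\begin{equation}\label{rates}
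q_n^2\delta_n^2\rho_n\to0,\qquad \sqrt n\,h^rp_nq_n^2\to0,\qquad hq_n^2\log n\to0 .
\end{equation}
No other bandwidth condition is used below.
\end{Remark}

\section{Proofs}

Throughout, $n$ is large, and $\lesssim$ denotes an inequality up to a constant that depends only on the model and the constants in the assumptions. By \textbf{(M)} and \textbf{($\bm\xi$)} we can fix $\nu>4$ so close to $4$ that
\[
Y_1,\xi_1\in L^\nu\qquad\text{and}\qquad\theta-d(1-\theta)\ge\tfrac12,\quad\text{where }\theta=4/\nu .
\]
Let $P_1$ be the law of $(Y_1,\X_1)$. For a real or complex function $\ph(y,\x)$ write $\ph^{(t)}=\ph(Y_t,\X_t)$, let $\|\ph\|_\nu$ be its $L^\nu(P_1)$ norm, and define
\[
S_n[\ph](s,\z)=\frac1{\sqrt n}\sum_{t=1}^{\ns}\Big(\ph^{(t)}I\{\X_t\le\z\}-\int\ph\,I\{\x\le\z\}\,dP_1\Big).
\]
This expression is linear in $\ph$. If $\ph$ depends on the sample, the sample is held fixed in the integral. We regard $U=y-m(\x)$ and $\xi=U^2-\si^2(\x)$ as functions of $(y,\x)$, so that $T_n=S_n[\xi]$.

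Let $F_1,\dots,F_d$ be the marginal distribution functions of $\X_1$, which are continuous. We equip $[0,1]\times\R^d$ with the totally bounded semimetric $\max\{|s-s'|,\max_i|F_i(z_i)-F_i(z_i')|\}$. For a process $S$, let $\osc_\epsilon S$ be the supremum of its absolute increments over distances at most $\epsilon$. Expectations are outer expectations where necessary.

\begin{Lemma}\label{moments}
Let $\ph\in L^{\nu/2}(P_1)$ be deterministic and $Z_t=\ph^{(t)}-E\ph^{(t)}$. For sums over at most $N$ consecutive indices,
\[
E\Big|\sum Z_t\Big|^2\lesssim N\|\ph\|_{\nu/2}^2,\qquad
E\Big|\sum Z_t\Big|^4\lesssim N^2\|\ph\|_{\nu/2}^4+N\|\ph\|_\nu^4 .
\]
\end{Lemma}

\begin{proof}
We may assume that $\ph$ is real. Put $\alpha(0)=1$. The inequality of \cite{Davydov} states that $|\Cov(Z,Z')|\le12\,\alpha(g)^{1-1/a-1/a'}\|Z\|_a\|Z'\|_{a'}$ if $1/a+1/a'<1$, $Z$ depends on the data up to some time $t$, and $Z'$ on the data from time $t+g$ on. With $a=a'=\nu/2$ it gives $\sum_{t,t'}|EZ_tZ_{t'}|\lesssim N\|\ph\|_{\nu/2}^2$, and hence the first bound.

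If $t_1\le\dots\le t_4$ has largest gap $g=t_{i+1}-t_i$, cut the product there and take $a=\nu/i$, $a'=\nu/(4-i)$. Since the $Z_t$ are centered,
\[
|EZ_{t_1}Z_{t_2}Z_{t_3}Z_{t_4}|\lesssim|EZ_{t_1}Z_{t_2}|\,|EZ_{t_3}Z_{t_4}|+\alpha(g)^{1-\theta}\|\ph\|_\nu^4 .
\]
At most $N(g+1)^3$ quadruples have largest gap $g$, so summation gives the second bound.
\end{proof}

\begin{Lemma}\label{maximal}
For deterministic $\ph\in L^\nu(P_1)$ and $1/n\le\epsilon\le1$,
\[
\big(E[(\osc_\epsilon S_n[\ph])^4]\big)^{1/4}\lesssim\epsilon^{1/9}\|\ph\|_\nu .
\]
In particular, taking $\epsilon=1$, we have $E\|S_n[\ph]\|_\infty^4\lesssim\|\ph\|_\nu^4$.
\end{Lemma}

\begin{proof}
Let $\|\ph\|_\nu=1$. The vector $\bm V_t=(F_1(X_{t1}),\dots,F_d(X_{td}))$ has uniform marginals. For $R\subset(0,1]^{d+1}$ let $\mu_\ph(R)$ be the sum $n^{-1/2}\sum_{t\le n}\ph^{(t)}I\{(t/n,\bm V_t)\in R\}$ minus its expectation. Almost surely $S_n[\ph](s,\z)=\mu_\ph((0,s]\times\prod_i(0,F_i(z_i)])$ for all $(s,\z)$. Changing one coordinate at a time, we see that it suffices to bound $|\mu_\ph(R)|$ uniformly over half-open boxes $R$ having a side of length at most $\epsilon$.

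\emph{Dyadic boxes.} Choose $N$ with $n\le2^N<2n$. For $\bj\in\{0,\dots,N\}^{d+1}$ let $\cD_{\bj}$ be the partition of $(0,1]^{d+1}$ into boxes with sides $2^{-j_0},\dots,2^{-j_d}$, and put $j^*=\max_ij_i$. Consider $R=R_0\times R'\in\cD_{\bj}$ and let $\pi(R')=E[|\ph^{(1)}|^\nu I\{\bm V_1\in R'\}]$. The interval $R_0$ contains at most $3n2^{-j_0}$ of the points $t/n$. Lemma \ref{moments} and H\"older's inequality give
\[
E|\mu_\ph(R)|^4\lesssim2^{-j_0}\pi(R')^\theta\Big(2^{-j_0}P(\bm V_1\in R')^\theta+\frac1n\Big)\lesssim2^{-j_0}\pi(R')^\theta\,2^{-\theta j^*},
\]
where we used $2^{-j_0}P(\bm V_1\in R')\le2^{-j^*}$. There are $2^{j_0}$ choices of $R_0$ and at most $2^{dj^*}$ choices of $R'$. As $\sum_{R'}\pi(R')=1$, concavity gives $\sum_{R'}\pi(R')^\theta\le2^{d(1-\theta)j^*}$. The same estimates apply to $|\ph|$. Bounding a maximum by a sum, we find that $M_{\bj}=\max_{R\in\cD_{\bj}}(|\mu_\ph(R)|+|\mu_{|\ph|}(R)|)$ satisfies
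\begin{equation}\label{Mj}
EM_{\bj}^4\lesssim2^{-(\theta-d(1-\theta))j^*}\le2^{-j^*/2}.
\end{equation}

\emph{General boxes.} Let $R$ have a side of length at most $\epsilon$, and let the box $R^\circ$ be the union of the dyadic cubes of side $2^{-N}$ contained in $R$. Each side of $R^\circ$ is a disjoint union of dyadic intervals, at most two of each length. Thus $R^\circ$ splits into dyadic boxes, at most $2^{d+1}$ from each $\cD_{\bj}$, and only indices with $2^{-j^*}\le\epsilon$ occur.

The rest $R\setminus R^\circ$ is covered by at most $2(d+1)$ slabs, that is, dyadic boxes with one side $2^{-N}\le\epsilon$ and all other sides $1$. On Borel subsets of a slab $R^*$, $|\mu_\ph|$ is at most
\[
\mu_{|\ph|}(R^*)+\frac2{\sqrt n}\sum_{t=1}^nE\big[|\ph^{(t)}|I\{(t/n,\bm V_t)\in R^*\}\big].
\]
Since $n^{-1}\sum_tP((t/n,\bm V_t)\in R^*)\le3/n$, H\"older's inequality bounds the last term by $2\sqrt n\,\|\ph\|_4(3/n)^{3/4}$. Altogether
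\[
\osc_\epsilon S_n[\ph]\lesssim n^{-1/4}+\sum_{\bj:\,2^{-j^*}\le\epsilon}M_{\bj}.
\]
By (\ref{Mj}) the $L^4$ norm of the right side is $\lesssim n^{-1/4}+\sum_{k:\,2^{-k}\le\epsilon}(k+1)^{d+1}2^{-k/8}\lesssim\epsilon^{1/9}$.
\end{proof}

The next lemma carries this bound over to marks that contain a kernel average. Put $g_0=f$, $g_1=mf$, $g_2=(m^2+\si^2)f$ and $\Delta_k=\hat g_k-g_k$.

\begin{Lemma}\label{fourier}
Let $k\in\{0,1,2\}$, and let $\ph\in L^\nu(P_1)$ be a deterministic function that may depend on $n$ and vanishes for $\x\notin\J$. Then
\begin{enumerate}
\item[(a)] $\sup_{\J}|\Delta_k|=O_P(\rho_n)$;
\item[(b)] $\|S_n[\ph\Delta_k^j]\|_\infty=O_P(\rho_n\|\ph\|_\nu)$ for $j=1,2$;
\item[(c)] $\sqrt n\int_{\J}\Delta_k^2f=O_P(\rho_n)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\Delta_k=e+e_0$ with $e=\hat g_k-E\hat g_k$. The deterministic part $e_0=K_h*g_k-g_k$ satisfies $\sup_{\J}|e_0|\lesssim h^rp_nq_n^2=o(n^{-1/2})$, by Taylor's formula and (\ref{rates}). As $n^{-1/2}\le\rho_n\le1$, it suffices to prove the claims for $e$ in place of $\Delta_k$. For (b) this follows by expanding $(e+e_0)^j$, absorbing the powers of $e_0$ into $\ph$, and applying Lemma \ref{maximal} to the term without $e$.

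The kernel has compact support and $l+1\ge d+1$ continuous derivatives. Hence $K(\bu)=\int\exp(\mathrm{i}\w^T\bu)\kappa(\w)\,d\w$ with $\kappa$ integrable, and
\[
e(\x)=\frac1{\sqrt n\,h^d}\int\exp(\mathrm{i}\w^T\x/h)Z(\w)\kappa(\w)\,d\w ,
\]
where $Z(\w)$ is $n^{-1/2}\sum_{t\le n}Y_t^k\exp(-\mathrm{i}\w^T\X_t/h)$ minus its expectation. Since $Y_1^k\in L^{\nu/2}$, Lemma \ref{moments} gives $E|Z(\w)|^2\lesssim1$ for all $\w$. Thus $\Lambda=\int|Z|^2|\kappa|=O_P(1)$. As $n^{-1/2}h^{-d}\le\rho_n$, the Cauchy--Schwarz inequality proves (a).

For (b) put $\ph_{\w}(y,\x)=\ph(y,\x)\exp(\mathrm{i}\w^T\x/h)$ and insert the formula for $e$ in each of the $j$ factors. By Fubini's theorem $S_n$ commutes with the integrals, and Cauchy--Schwarz gives
\[
\|S_n[\ph e^j]\|_\infty^2\le\rho_n^{2j}\Lambda^j\int\|S_n[\ph_{\w_1+\dots+\w_j}]\|_\infty^2\prod_{i=1}^j|\kappa(\w_i)|\,d\w_i .
\]
Each $\ph_{\w}$ is deterministic and has the same norm as $\ph$. By Lemma \ref{maximal} the integral has expectation $\lesssim\|\ph\|_\nu^2$, which proves (b).

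For (c), Lemma \ref{moments}, Jensen's inequality and the boundedness of $f$ yield
\[
nE\int e^2f\lesssim\Big(\int E\big|K_h(\x-\X_1)Y_1^k\big|^{\nu/2}f(\x)\,d\x\Big)^\theta\lesssim h^{d\theta-2d}\le h^{-3d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We prove the three parts in the order (ii), (iii), (i).

\medskip
\noindent\emph{Part (ii).} A sequence of processes converges weakly in $\ell^\infty$ if its finite dimensional distributions converge and it is asymptotically equicontinuous for a totally bounded semimetric \citep[Theorems 1.5.4 and 1.5.7]{VW}. Lemma \ref{maximal} gives the equicontinuity of $T_n=S_n[\xi]$.

A linear combination $\sum_i\lambda_iT_n(s_i,\z_i)$ is the sum over $t\le n$ of the variables $\zeta_{nt}=n^{-1/2}\xi_t\sum_i\lambda_iI\{t\le ns_i,\X_t\le\z_i\}$. By \textbf{($\bm\xi$)} these are martingale differences for the filtration $(\cF^{t+1})_t$. Such a sum converges to $\mathcal N(0,v)$ if $E\max_t\zeta_{nt}^2\to0$ and $\sum_t\zeta_{nt}^2\to v$ in probability \citep[Theorem 3.2]{HH}. The first condition holds because $\sum_tE\zeta_{nt}^4=O(1/n)$. The second holds with $v=\sum_{i,j}\lambda_i\lambda_j(s_i\wedge s_j)\Sigma(\z_i\wedge\z_j)$, by the variance bound of Lemma \ref{moments} applied to $\xi^2I\{\x\le\z\}$, whose mean is $\Sigma(\z)$.

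\medskip
\noindent\emph{Part (iii).} Let $R=\J\cap(-\bm\infty,\z]$. Then $\beta_n(\z)=\sqrt n\int K(\bu)\Phi(h\bu)\,d\bu$, where
\[
\Phi(\bv)=\int_RH(\x,\x-\bv)f(\x-\bv)\,d\x=\int_{R-\bv}H(\y+\bv,\y)f(\y)\,d\y .
\]
Since $\Phi(\bm0)=0$, Taylor's formula and \textbf{(K)} give $|\beta_n(\z)|\lesssim\sqrt n\,h^r\sup|D^{\bk}\Phi(\bv)|$, with the supremum over $|\bk|=r$ and $\bv\in[-Ch,Ch]^d$.

Differentiate the second form of $\Phi$ by Leibniz' rule. In one term all derivatives fall on $H$, and this term is $\lesssim q_n^2\int f=q_n^2$. In the others a limit of integration has been differentiated. They are integrals over $(d-1)$-dimensional faces of $R-\bv$ (point values if $d=1$) of products of derivatives of $H$ and $f$ of orders below $r$. Each of them is $\lesssim c_n^{d-1}p_nq_n^2$. This proves the bound in (iii), which tends to zero for $d=1$ by (\ref{rates}).

If $r$ is odd, the moments of $K$ of order $r$ vanish by symmetry. The same argument with $r+1$ gains a factor $h$, and $hc_n^{d-1}\to0$. If the derivatives of $f$ up to order $r$ are integrable, the first form of $\Phi$ gives $|D^{\bk}\Phi|\lesssim q_n^2$. In both cases (\ref{rates}) shows that $\|\beta_n\|_\infty\to0$.

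\medskip
\noindent\emph{Part (i), step 1: an identity.} Define
\begin{align*}
A&=\hat g_1-m\hat g_0=\Delta_1-m\Delta_0,\\
B&=\hat g_2-2m\hat g_1+(m^2-\si^2)\hat g_0=\Delta_2-2m\Delta_1+(m^2-\si^2)\Delta_0 .
\end{align*}
By Lemma \ref{fourier}(a) and $\delta_n\rho_n\to0$, we have $\hat g_0\ge f/2$ on $\J$ with probability tending to one. On this event $\hat m_n=m+A/\hat g_0$ and $\hat\si_n^2=\si^2+B/\hat g_0-(A/\hat g_0)^2$ on $\J$. Therefore
\begin{equation}\label{identity}
(y-\hat m_n)^2-\hat\si_n^2=\xi-L+\Gamma,\qquad L=\frac{2UA+B}f,\quad\Gamma=\frac{L\Delta_0}{\hat g_0}+\frac{2A^2}{\hat g_0^2}.
\end{equation}

\noindent\emph{Step 2: the negligible terms.} Let $W=(1+|U|/q_n)\om_n$. Since $|m|,|\si|\le q_n$ on $\J$, we have $\|W\|_\nu\lesssim1$ and $E[W^{(1)}|\X_1]\le2$. From the definitions,
\[
L\om_n=\sum_{k=0}^2\ph_k\Delta_k,\qquad|\ph_k|\lesssim q_n^2\delta_nW,\qquad|\Gamma|\om_n\lesssim q_n^2\delta_n^2\,W\sum_{k=0}^2\Delta_k^2 ,
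\]
with deterministic functions $\ph_k$. Lemma \ref{fourier} gives $\|S_n[L\om_n]\|_\infty=O_P(q_n^2\delta_n\rho_n)$ and
\[
\frac1{\sqrt n}\sum_{t=1}^n|\Gamma\om_n|^{(t)}\lesssim q_n^2\delta_n^2\sum_{k=0}^2\Big(\|S_n[W\Delta_k^2]\|_\infty+\sqrt n\int_{\J}\Delta_k^2f\Big)=O_P(q_n^2\delta_n^2\rho_n).
\]
Both are $o_P(1)$ by (\ref{rates}). So only $\xi$ and the centering of $L$ remain from (\ref{identity}). Using $E[U_1|\X_1]=E[\xi_1|\X_1]=0$, we obtain uniformly in $(s,\z)$
\begin{equation}\label{reduced}
\hat T_n(s,\z)=S_n[\xi\om_n](s,\z)-\frac{\ns}n\,\sqrt n\int_{(-\bm\infty,\z]}B\om_n\,d\x+o_P(1).
\end{equation}

\noindent\emph{Step 3: removing the smoothing.} We have
\[
B(\x)=\frac1n\sum_{t=1}^nK_h(\x-\X_t)\big((Y_t-m(\x))^2-\si^2(\x)\big),
\]
and $EB(\x)$ is the inner integral in (\ref{beta}). Put $\psi_{\bu}(y,\x)=(\xi\om_n)(y,\x+h\bu)$. Substituting $\x=\X_t+h\bu$ in the $t$-th summand and centering gives
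\begin{equation}\label{smooth}
\sqrt n\int_{(-\bm\infty,\z]}B\om_n\,d\x=\beta_n(\z)+\int K(\bu)S_n[\psi_{\bu}](1,\z-h\bu)\,d\bu .
\end{equation}
Let $\bu\in[-C,C]^d$. If $\x+h\bu\in\J$, the mean value theorem on $\bm I_n$ gives $|\psi_{\bu}-\xi|\lesssim hq_n(|y|+q_n)$. Otherwise $\psi_{\bu}=0$ and $\max_i|x_i|>c_n-Ch$. Consequently
\[
\sup_{\bu}\|\psi_{\bu}-\xi\|_\nu\lesssim hq_n^2+\big\|\xi\,I\{\max\nolimits_i|x_i|>c_n-Ch\}\big\|_\nu\to0 .
\]
For $\bu=\bm0$, Lemma \ref{maximal} shows that the first term on the right of (\ref{reduced}) is $T_n(s,\z)+o_P(1)$, uniformly.

The $F_i$ are uniformly continuous. Hence there is a null sequence $\epsilon_n\ge1/n$ that bounds the distance between $(1,\z-h\bu)$ and $(1,\z)$ for all $\z$ and $\bu$. Since $\int K=1$, the last integral in (\ref{smooth}) differs from $T_n(1,\z)$ by at most
\[
\int|K(\bu)|\Big(\|S_n[\psi_{\bu}-\xi]\|_\infty+\osc_{\epsilon_n}T_n\Big)d\bu .
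\]
This bound does not depend on $\z$, and its expectation tends to zero by Lemma \ref{maximal}. Thus, uniformly,
\[
\hat T_n(s,\z)=T_n(s,\z)-\frac{\ns}n\big(T_n(1,\z)+\beta_n(\z)\big)+o_P(1).
\]
Finally $\|T_n\|_\infty=O_P(1)$, and $\|\beta_n\|_\infty=o(\log n)$ by part (iii). So $\ns/n$ may be replaced by $s$.
\end{proof}

\end{document}
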